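\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\bfe{{\bf e}}
\def\bfy{{\bf Y}}
\def\bfthe{{\boldsymbol\theta}}
\def\bfome{{\boldsymbol\Omega}}
\def\bfeps{{\boldsymbol\epsilon}}
\def\calw{{\cal W}}
\def\calg{{\cal G}}
\def\caly{{\cal Y}}
\def\calt{{\cal T}}
\def\calo{{\cal O}}
\def\gls{g_{\rm LS}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vect}{vec}

\title{A Short Analysis of an Adaptive Observer for Uncertain Linear Time-Varying Systems Perturbed by an Unknown Exosystem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main result of Pyrkin, Bobtsov, Ortega and Isidori on {\em adaptive state observation} of linear time-varying (LTV) systems perturbed by an uncertain exosystem. The regression equation comes from {\em one scalar differential equation}, and the estimator is solved in {\em closed form}. No Sylvester equation or Lyapunov function is needed. We work under the original hypotheses: interval excitation, no finite escape time, and neglect of the decaying term in the regression. The parameters then converge exponentially. The original state estimate converges if the signals driving the observer are bounded, and an algebraic variant of it converges even if they are not. An example shows that the original statement is false if either the boundedness or the neglect of the decaying term is simply dropped. The latter can be avoided under a stronger excitation condition.
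\end{abstract}

\section{Introduction}
\label{sec1}

To reject a disturbance by output feedback one usually has to reconstruct the state of the plant while the disturbance acts on it. Pyrkin, Bobtsov, Ortega and Isidori \cite{PYRetal} studied this task in the following scenario.\footnote{All numbering and all comments concerning \cite{PYRetal} refer to its arXiv version of December 2021.}
\begin{enumerate}[{\bf C1}]
\item The plant is LTV, and only its first state is measured.
\item Its parameters obey known LTV equations whose initial states are unknown.
\item The disturbance comes from a linear exosystem with unknown constant parameters.
\end{enumerate}
Their observer uses the generalized parameter estimation-based observer (GPEBO) technique \cite{ORTetalaut} to obtain a regression. This regression feeds an estimator that joins least squares (LS) with dynamic regressor extension and mixing (DREM) \cite{ARAetal}. Their main result \cite[Proposition 2]{PYRetal} asserts that all signals are bounded, the parameters converge exponentially and the state error tends to zero. It assumes interval excitation (IE) and no finite escape time, and exponentially decaying terms are neglected by convention.

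We give a simpler proof for the same filters, regressor and estimator. It rests on two observations. First, the two filter errors form a chain described by one scalar equation. Applying the characteristic polynomial of the exosystem to that equation gives the regression and identifies its residual. Second, the estimator is a first-order lag driven by the ordinary batch LS solution. The following ingredients of \cite{PYRetal} become unnecessary:
\begin{itemize}
\item the two Sylvester equations, and the spectral condition that makes them solvable;
\item both auxiliary lemmata;
\item the non-realizable filter and the error system that links it to the realizable ones;
\item the strong monotonicity, Lyapunov and persistency of excitation arguments.
\end{itemize}

One point of the original statement has to be corrected. The boundedness it asserts includes signals of the plant, on which an observer has no influence, so this part can only be a hypothesis. When those signals are bounded, which covers every case in which the original conclusion can be true, we prove all three claims under the original hypotheses. When they are not, the estimator stays bounded and the parameters still converge, but the original state estimate may diverge. Convergence is then recovered by a different read-out of the same estimator. We also show that neglecting the decaying term is a real restriction under IE, and we remove it under stronger excitation.

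The tools we use are known. Annihilating a disturbance by a polynomial in the differentiation or shift operator is classical in adaptive internal model control \cite{ELLGOO,FENPAL}. Filtered input-output models and the closed form of continuous-time LS are textbook material \cite{IOASUN}. The closest later works are \cite{GLULAS,ORTROMARA,YIetal}. Glushchenko and Lastochkin \cite{GLULAS} reuse the parameterization of \cite{PYRetal} for time-invariant plants and refer to that paper, and to a supplement, for its proof. They assume bounded trajectories and, as we do, integrate a scalar DREM error equation directly. Ortega, Romero and Aranovskiy \cite{ORTROMARA} extend the LS+DREM estimator and relate its mixing matrix to the Gramian of the regressor, within a Lyapunov proof. Reading the state algebraically from an inverted Gramian is the idea of Yi {\em et al.} \cite{YIetal}; see \cite{ADEGUA} for its earlier use in parameter estimation. Our contribution is the short proof assembled from these tools and the clarification of the hypotheses.

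The paper has the following structure. Section \ref{sec2} states the problem and Section \ref{sec3} derives the regression. Section \ref{sec4} proves the main result, using the solution of the estimator given in Appendix \ref{appa}. Section \ref{sec5} lists the equations to be implemented, Section \ref{sec6} contains the example and Section \ref{sec7} concludes.\\

\noindent {\bf Notation.} $I_n$ is the identity matrix of order $n$ and $|\cdot|$ is the Euclidean norm. The $i$-th basis vector is $\bfe_i$, with dimension given by the context, and $\vect$ stacks the columns of a matrix. We write $D:=d/dt$. For $c\in\rea^m$ we define a companion matrix and its characteristic polynomial by
$$
A_c:=\begin{bmatrix}0_{(m-1)\times 1}\quad I_{m-1}\\ c^\top\end{bmatrix},\qquad
a_c(\lambda):=\lambda^m-\sum_{j=1}^m c_j\lambda^{j-1}.
$$
This notation is used only for $c=f$ and $c=\Gamma$. Time arguments are often omitted.

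\section{Problem Formulation}
\label{sec2}

The plant and the exosystem are
\begin{align}
\dot x&=[A+\theta(t)\bfe_1^\top]x+B(t)u+\bfe_n\delta, & y&=\bfe_1^\top x,\label{plant}\\
\dot w&=S(\rho)w, & \delta&=h_\delta^\top w.\label{exo}
\end{align}
Here $x\in\rea^n$ and $w\in\rea^m$, the scalars $u$ and $y$ are measured, and $A$ has ones on its first superdiagonal and zeros elsewhere. The constant vectors $\rho$ and $h_\delta$ are unknown. The parameters of the plant satisfy
\begin{equation}
\label{par}
\dot x_\theta=A_\theta(t)x_\theta,\quad \theta=h_\theta x_\theta,\qquad
\dot x_B=A_B(t)x_B,\quad B=h_Bx_B,
\end{equation}
with $x_\theta\in\rea^{n_\theta}$, $x_B\in\rea^{n_B}$ and known $A_\theta,A_B,h_\theta,h_B$. No initial state is known.\\

\noindent{\bf Assumption H1} [No finite escape time] The signals $u$, $A_\theta$, $A_B$ and the solutions of \eqref{plant}--\eqref{par} are defined and locally bounded on $[0,\infty)$.\\

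Let $\Gamma\in\rea^m$ be given by $a_\Gamma(\lambda)=\det(\lambda I_m-S(\rho))$, and set
$$
\eta:=\col(x_\theta(0),x_B(0))\in\rea^r,\qquad \bfthe:=\col(\eta,\Gamma)\in\rea^s,
$$
where $r:=n_\theta+n_B$ and $s:=r+m$. As in \cite[Proposition 2]{PYRetal}, the quantities to be estimated are $\bfthe$ and $x(t)$.

\begin{remark}
The derivation in \cite{PYRetal} takes $m=n$ and places the eigenvalues of $S(\rho)$ in the closed right half-plane. We need neither condition.
\end{remark}

\section{From State Observation to a Regression Equation}
\label{sec3}

In this section we express the state through $\bfthe$ and obtain a regression for $\bfthe$. We begin with the filters of \cite{PYRetal}. Let
\begin{equation}
\label{phi}
\dot\Phi_\theta=A_\theta\Phi_\theta,\quad \dot\Phi_B=A_B\Phi_B,\qquad
G:=\begin{bmatrix}h_\theta\Phi_\theta y& h_B\Phi_Bu\end{bmatrix},
\end{equation}
with $\Phi_\theta(0)=I_{n_\theta}$ and $\Phi_B(0)=I_{n_B}$, so that $\theta y+Bu=G\eta$. Take $K\in\rea^n$ and $f\in\rea^m$ for which $A_K:=A-K\bfe_1^\top$ and $A_f$ are Hurwitz. The characteristic polynomial of $A_K$ is $k(\lambda):=\lambda^n+K_1\lambda^{n-1}+\dots+K_n$. With arbitrary initial states, define\footnote{Our $X\in\rea^{n\times r}$ is the block matrix $[\Omega\;\;P]$ of \cite{PYRetal}.}
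\begin{equation}
\label{fil}
\begin{aligned}
\dot z&=A_Kz+Ky, &\quad \zeta&:=y-\bfe_1^\top z, &\quad \dot L&=A_fL+\bfe_m\zeta,\\
\dot X&=A_KX+G, & \varphi^\top&:=\bfe_1^\top X, & \dot Q&=A_fQ+\bfe_m\varphi^\top.
\end{aligned}
\end{equation}
The regression, whose regressor has $p:=s+mr$ entries, is formed with
\begin{equation}
\label{reg}
\begin{gathered}
\bfy:=\zeta+f^\top L,\qquad
\bfome:=\begin{bmatrix}f^\top Q+\varphi^\top& L^\top&-\vect(Q)^\top\end{bmatrix},\\
\calg(\bfthe):=\col\big(\eta,\Gamma,\vect(\Gamma\eta^\top)\big).
\end{gathered}
\end{equation}
For the state we use the matrices
$$
\calo:=\begin{bmatrix}\bfe_1^\top\\ \bfe_1^\top A_K\\ \vdots\\ \bfe_1^\top A_K^{n-1}\end{bmatrix},\qquad
N(\Gamma):=\begin{bmatrix}(\Gamma-f)^\top\\ (\Gamma-f)^\top A_\Gamma\\ \vdots\\ (\Gamma-f)^\top A_\Gamma^{n-1}\end{bmatrix}.
$$
Since $\calo$ is lower triangular with unit diagonal, we may set\footnote{In the definition of $\calw$ in \cite{PYRetal} a misplaced bracket makes $\calo^{-1}N(\Gamma)$ multiply $X\eta$ as well. Formula \eqref{calw} agrees with the display that precedes that definition, and with \cite[Equation (9)]{GLULAS}.}
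\begin{equation}
\label{calw}
\calw(t,\bfthe):=X(t)\eta+\calo^{-1}N(\Gamma)\,[L(t)-Q(t)\eta].
\end{equation}

Finally, let $\calt$ be the space of solutions $\sigma$ of
$$
k(D)a_f(D)\sigma=0.
$$
This space is known, has dimension $n+m$ and is closed under differentiation. Its elements decay exponentially, because $k$ and $a_f$ are Hurwitz.

\begin{proposition}
\label{pro1}
Under {\bf H1}, for all initial conditions,
\begin{align}
\bfy(t)&=\bfome(t)\calg(\bfthe)+\varepsilon(t),\label{nlpre}\\
x(t)&=z(t)+\calw(t,\bfthe)+\bfeps_x(t),\label{xt}
\end{align}
where $\varepsilon$ and the entries of $\bfeps_x$ belong to $\calt$.
\end{proposition}

\begin{proof}
Put $\xi:=x-z-X\eta$ and $\Psi:=L-Q\eta$, and note that $\xi_1=\zeta-\varphi^\top\eta$. The plant can be written $\dot x=A_Kx+Ky+G\eta+\bfe_n\delta$, so \eqref{fil} gives
\begin{equation}
\label{chain}
\dot\xi=A_K\xi+\bfe_n\delta,\qquad \dot\Psi=A_f\Psi+\bfe_m\xi_1.
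\end{equation}
Since $\delta$ is smooth, so are $\xi$ and $\Psi$. Both systems are in companion form. With $\psi:=\Psi_1$ they give $k(D)\xi_1=\delta$, $\Psi_j=D^{j-1}\psi$ and $a_f(D)\psi=\xi_1$. Hence we have the scalar equation
\begin{equation}
\label{scalar}
k(D)a_f(D)\psi=\delta.
\end{equation}

Define $\varepsilon:=a_\Gamma(D)\psi$. Applying $a_\Gamma(D)$ to \eqref{scalar} and using the Cayley--Hamilton theorem we get
$$
k(D)a_f(D)\varepsilon=a_\Gamma(D)\delta=h_\delta^\top a_\Gamma(S(\rho))\,w=0,
$$
that is, $\varepsilon\in\calt$. Subtracting $a_\Gamma(D)\psi=\varepsilon$ from $a_f(D)\psi=\xi_1$ cancels $D^m\psi$ and leaves
\begin{equation}
\label{key}
\xi_1=(\Gamma-f)^\top\Psi+\varepsilon.
\end{equation}
With $\xi_1=\zeta-\varphi^\top\eta$ and $\Psi=L-Q\eta$ inserted, this is \eqref{nlpre}.

The state is obtained, as in \cite{PYRetal}, by differentiating \eqref{key}. By \eqref{chain} and \eqref{key} we have $\dot\Psi=A_\Gamma\Psi+\bfe_m\varepsilon$. Also $\bfe_1^\top A_K^j\bfe_n=0$ for $j\le n-2$, because $\calo$ is lower triangular. Therefore
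$$
\bfe_1^\top A_K^i\xi=D^i\xi_1=(\Gamma-f)^\top A_\Gamma^i\Psi+\varepsilon_i,\qquad i=0,\dots,n-1,
$$
where $\varepsilon_i\in\calt$ is a linear combination of $\varepsilon,\dots,D^i\varepsilon$. Stacking these equations and multiplying by $\calo^{-1}$ gives \eqref{xt}, with $\bfeps_x=\calo^{-1}\col(\varepsilon_0,\dots,\varepsilon_{n-1})$.
\end{proof}

\section{Convergence of the Observer with LS+DREM Estimator}
\label{sec4}

In this section we attach the estimator of \cite{PYRetal} to the regression. With gains $\alpha,f_0,\gamma>0$ and $J:=[I_s\;\;0_{s\times(p-s)}]$, it reads\footnote{The last differential equation is written in \cite{PYRetal} with right-hand side $\gamma J\Delta[\caly-\Delta\calg(\hat\bfthe)]$. The two forms coincide because $J\calg(\hat\bfthe)=\hat\bfthe$.}
\begin{equation}
\label{est}
\begin{aligned}
\dot{\hat g}&=\alpha F\bfome^\top(\bfy-\bfome\hat g), &\quad \hat g(0)&=g_0\in\rea^p,\\
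\dot F&=-\alpha F\bfome^\top\bfome F, & F(0)&=f_0^{-1}I_p,\\
\dot{\hat\bfthe}&=\gamma\Delta\,(J\caly-\Delta\hat\bfthe), & \hat\bfthe(0)&\in\rea^s,
\end{aligned}
\end{equation}
where
\begin{equation}
\label{mix}
H:=I_p-f_0F,\qquad \Delta:=\det H,\qquad \caly:=\adj(H)\,(\hat g-f_0Fg_0).
\end{equation}
The state estimate of \cite{PYRetal} is
\begin{equation}
\label{hatx}
\hat x:=z+\calw(t,\hat\bfthe).
\end{equation}
We also consider, whenever $\Delta(t)>0$, the algebraic read-out
\begin{equation}
\label{xstar}
x^\star:=z+\calw(t,J\caly/\Delta).
\end{equation}

The two remaining hypotheses are those of \cite{PYRetal}. The first is its Assumption A3. The second is its Assumption A1, which is imposed on \eqref{nlpre} by its footnote 5.\\

\noindent{\bf Assumption H2} [Interval excitation] There are $T,C>0$ such that
$$
R(T)\ge CI_p,\qquad\text{where } R(t):=\int_0^t\bfome^\top(\tau)\bfome(\tau)\,d\tau.
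$$

\noindent{\bf Assumption H3} [Exact regression] The term $\varepsilon$ in \eqref{nlpre} is neglected. That is, the signal $\bfy$ entering \eqref{est} equals $\bfome\calg(\bfthe)$.\\

We say that {\em the data are bounded} if $u$, $y$, $\Phi_\theta$ and $\Phi_B$ are bounded. We write $\tilde\bfthe:=\hat\bfthe-\bfthe$ and $d:=[\alpha C/(f_0+\alpha C)]^p>0$.

\begin{proposition}
\label{pro2}
Let {\bf H1}--{\bf H3} hold. For all gains and all initial conditions the following is true.
\begin{enumerate}[\rm (i)]
\item The signals $\hat g$, $F$, $\Delta$, $\caly$ and $\hat\bfthe$ are bounded. If the data are bounded, so are $x$, $\hat x$ and all the signals in \eqref{phi}--\eqref{reg}.
\item $|\tilde\bfthe(t)|\le e^{-\gamma d^2(t-T)}|\tilde\bfthe(T)|$ for all $t\ge T$.
\item If the data are bounded, $\hat x-x$ tends to zero exponentially. Whether or not they are bounded, $x^\star$ is defined for $t\ge T$ and $x^\star-x$ tends to zero exponentially.
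\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition \ref{pro3} the signals of the estimator are continuous on $[0,\infty)$, so it suffices to consider $t\ge T$. By {\bf H3}, the batch LS solution
\begin{equation}
\label{gls}
\gls(t):=R(t)^{-1}\int_0^t\bfome^\top(\tau)\bfy(\tau)\,d\tau
\end{equation}
is the constant vector $\calg(\bfthe)$, and $J\gls=\bfthe$. Proposition \ref{pro3} then shows that $\hat g$, $F$, $\Delta$ and $\caly$ are bounded, that $\Delta\ge d$, and that $J\caly=\Delta\bfthe$. The last equation in \eqref{est} becomes
\begin{equation}
\label{err}
\dot{\tilde\bfthe}=-\gamma\Delta^2\tilde\bfthe.
\end{equation}
This gives (ii) and the boundedness of $\hat\bfthe$. Moreover $J\caly/\Delta=\bfthe$, so $x^\star-x=-\bfeps_x$ by \eqref{xt}.

Now let the data be bounded. The filters \eqref{fil} form a Hurwitz cascade with bounded inputs, so their states are bounded. The rest of (i) follows from \eqref{reg}, \eqref{xt} and \eqref{hatx}. The map $\calw(t,\cdot)$ is polynomial with coefficients bounded in $t$, hence Lipschitz on bounded sets, uniformly in $t$. Thus $|\hat x-x|\le \ell|\tilde\bfthe|+|\bfeps_x|$ for some constant $\ell$, which completes (iii).
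\end{proof}

This ends the proof of the main result. Because $\varepsilon$ lies in a {\em known} finite-dimensional space, the same argument also tells us how to dispense with {\bf H3}. Part (a) below follows the GPEBO practice of treating initial conditions as parameters.

\begin{corollary}
\label{cor1}
Let {\bf H1} hold, and keep the term $\varepsilon$ in \eqref{nlpre}.
\begin{enumerate}[\rm (a)]
\item Let the entries of the row vector $\mu(t)$ be a basis of $\calt$. Run the estimator with $[\bfome\;\;\mu]$ in place of $\bfome$ and $p+n+m$ in place of $p$. If this regressor satisfies {\bf H2}, then {\rm (i)--(iii)} hold.
\item For the unmodified estimator, {\bf H2} implies {\rm (i)}. If also $\lambda_{\min}(R(t))\to\infty$, then $\tilde\bfthe\to0$ and, for bounded data, $\hat x-x\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $\varepsilon=\mu c$ for a constant vector $c$, so $\gls=\col(\calg(\bfthe),c)$. The preceding proof used {\bf H3} only to see that $\gls$ is constant with $J\gls=\bfthe$.

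(b) For $t\ge T$ put $b:=\gls-\calg(\bfthe)$, so that $Rb=\int_0^t\bfome^\top\varepsilon\,d\tau$. The Cauchy--Schwarz inequality gives $b^\top Rb\le(b^\top Rb)^{1/2}\|\varepsilon\|_{L_2}$, and hence $|b|^2\le\|\varepsilon\|_{L_2}^2/\lambda_{\min}(R)$. By Proposition \ref{pro3}, equation \eqref{err} is replaced by $\dot{\tilde\bfthe}=-\gamma\Delta^2(\tilde\bfthe-Jb)$ with $d\le\Delta\le1$. Therefore
$$
|\tilde\bfthe(t)|\le e^{-\gamma d^2(t-T)}|\tilde\bfthe(T)|+\gamma\int_T^te^{-\gamma d^2(t-\tau)}|b(\tau)|\,d\tau.
$$
So $\gls$ and $\tilde\bfthe$ are bounded, and $\tilde\bfthe\to0$ if $\lambda_{\min}(R)\to\infty$. The other claims follow as in Proposition \ref{pro2}.
\end{proof}

\section{Summary of the Observer Equations}
\label{sec5}

For reference, we collect here what has to be implemented.\\

\noindent{\bf Design choices:} $K$ and $f$ with $A_K$ and $A_f$ Hurwitz, and $\alpha,f_0,\gamma>0$.\\

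\noindent{\bf Regression:} \eqref{phi}, \eqref{fil} and \eqref{reg}, with $\mu$ appended to $\bfome$ if Corollary \ref{cor1}(a) is used.\\

\noindent{\bf Estimator:} \eqref{est} and \eqref{mix}.\\

\noindent{\bf State estimate:} \eqref{hatx} for bounded data, and \eqref{xstar} in general.

\section{An Example on the Role of the Hypotheses}
\label{sec6}

In this section we show that neither {\bf H3} nor the boundedness required for $\hat x$ can be deleted from Proposition \ref{pro2}. The proofs above do not depend on this section.\\

\noindent{\bf Plant and filters.} Take $n=m=n_\theta=n_B=1$, $h_\theta=h_B=h_\delta=1$, $K=1$, $f=-1$ and
$$
S(\rho)=\rho\ge0,\qquad A_\theta=\frac{\cos t}{2+\sin t},\qquad A_B=0,\qquad u=\sin 2t,\qquad \eta=0.
$$
Then $\dot y=w$, $\Gamma=\rho$ and $G=[(1+\frac12\sin t)y\;\;\sin2t]$. From \eqref{fil} and \eqref{reg},
\begin{equation}
\label{exa}
\bfome=\begin{bmatrix}\dot Q&L&-Q\end{bmatrix},\qquad
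(D+1)^2\bfome=\begin{bmatrix}\dot G&\dot y&-G\end{bmatrix},
\end{equation}
and $\varepsilon=\dot L-\rho L$. The five entries of $\bfome$ are analytic. If they are linearly independent functions, {\bf H2} therefore holds for every $T>0$.\\

\noindent{\bf Without H3, no estimator achieves (ii).} Let $x(0)=1$ and $w(0)=0$, and start the filters \eqref{fil} at zero. Then $y\equiv1$ and $L=te^{-t}$. The four entries of $G$ and $\dot G$ are linearly independent. By \eqref{exa}, a vanishing linear combination of the entries of $\bfome$ can involve only $L$, and is thus trivial. Hence {\bf H1} and {\bf H2} hold, and the data are bounded. But the data are the same for every $\rho\ge0$, so no estimator can converge to $\Gamma=\rho$ for all of these plants.\\

\noindent{\bf With unbounded data, $\hat x-x$ may diverge.} Let $\rho>\gamma$ and
$$
x(0)=1,\qquad w(0)=\rho,\qquad z(0)=\frac1{\rho+1},\qquad L(0)=\frac{\rho}{(\rho+1)^2}.
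$$
Each of these four signals equals its initial value times $e^{\rho t}$. In particular $\varepsilon\equiv0$ and $x=z+(\rho+1)L$. The entries of $(D+1)^2\bfome$ span the five functions $e^{\rho t}$, $e^{\rho t}\sin t$, $e^{\rho t}\cos t$, $\sin2t$ and $\cos2t$. So {\bf H1}--{\bf H3} hold with any $T>0$, and \eqref{err} is valid for all $t>0$. Start the estimator at $\hat\eta(0)=0$ and $\hat\Gamma(0)=\rho+1$. Then $\hat\eta\equiv0$ and, because $0\le\Delta\le1$, we have $\hat\Gamma-\rho\ge e^{-\gamma t}$. Consequently
$$
\hat x-x=(\hat\Gamma-\rho)L\ge\frac{\rho}{(\rho+1)^2}\,e^{(\rho-\gamma)t}\to\infty,
$$
whereas $x^\star=x$ for all $t>0$.

\section{Concluding Remarks}
\label{sec7}

The analysis of the observer of \cite{PYRetal} reduces to the scalar equation \eqref{scalar} and the identity $\caly=\Delta\gls$. The first gives the regression and the formula for the state. Under IE and an exact regression, the second gives exponential convergence of the parameters with an explicit rate. The state is then recovered by \eqref{hatx} for bounded data and by \eqref{xstar} in general. If the regressor remains IE after the known filter modes are appended to it, the same conclusions hold for the enlarged estimator with no term neglected. We have not studied measurement noise, to which the division in \eqref{xstar} may be sensitive while $\Delta$ is small.

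\begin{thebibliography}{99}

\bibitem{ADEGUA} V. Adetola and M. Guay, Finite-time parameter estimation in adaptive control of nonlinear systems, {\it IEEE Trans. Automatic Control}, vol. 53, pp. 807--811, 2008.

\bibitem{ARAetal} S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, Performance enhancement of parameter estimators via dynamic regressor extension and mixing, {\it IEEE Trans. Automatic Control}, vol. 62, pp. 3546--3550, 2017.

\bibitem{ELLGOO} H. Elliott and G. C. Goodwin, Adaptive implementation of the internal model principle, {\it Proc. IEEE Conference on Decision and Control}, 1984.

\bibitem{FENPAL} G. Feng and M. Palaniswami, A stable adaptive implementation of the internal model principle, {\it IEEE Trans. Automatic Control}, vol. 37, pp. 1220--1225, 1992.

\bibitem{GLULAS} A. Glushchenko and K. Lastochkin, Parameter estimation-based states reconstruction of uncertain linear systems with overparameterization and unknown additive perturbations, arXiv:2308.10289, 2023.

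\bibitem{IOASUN} P. Ioannou and J. Sun, {\it Robust Adaptive Control}, Prentice-Hall, 1996.

\bibitem{ORTetalaut} R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer and D. Dochain, Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors, {\it Automatica}, vol. 129, 109635, 2021.

\bibitem{ORTROMARA} R. Ortega, J. G. Romero and S. Aranovskiy, A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor, arXiv:2205.00099, 2022.

\bibitem{PYRetal} A. Pyrkin, A. Bobtsov, R. Ortega and A. Isidori, An adaptive observer for uncertain linear time-varying systems with unknown additive perturbations, arXiv:2112.05497, 2021. Journal version: {\it Automatica}, vol. 147, 110677, 2023.

\bibitem{YIetal} B. Yi, R. Ortega, O. Zarina, A. Bobtsov and A. Pyrkin, Two new algebraic observers for non-uniformly observable state-affine systems, arXiv:2612.43248.

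\end{thebibliography}

\appendix

\section{The LS+DREM Estimator in Closed Form}
\label{appa}

In this appendix we solve the estimator equations. No relation between $\bfy$ and $\bfome$ is assumed.

\begin{proposition}
\label{pro3}
Let $\bfy$ and $\bfome$ be continuous on $[0,\infty)$, and let {\bf H2} hold. Then the solution of \eqref{est}, \eqref{mix} exists on $[0,\infty)$, and $H$ is symmetric with $0\le H\le I_p$. For $t\ge T$, with $\gls$ given by \eqref{gls},
$$
\hat g=(I_p-H)g_0+H\gls,\qquad \caly=\Delta\,\gls,\qquad d\le\Delta\le1.
$$
\end{proposition}

\begin{proof}
The functions
$$
F=(f_0I_p+\alpha R)^{-1},\qquad \hat g=F\Big(f_0g_0+\alpha\int_0^t\bfome^\top\bfy\,d\tau\Big)
$$
are defined for all $t\ge0$ and have the prescribed initial values. Differentiating shows that they satisfy the first two equations of \eqref{est}, so by uniqueness they are the solution. The third equation is linear in $\hat\bfthe$ with continuous coefficients, and its solution is also global.

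Now $H=I_p-f_0F=\alpha FR$ is symmetric. Its eigenvalues are $\alpha\lambda/(f_0+\alpha\lambda)$, where $\lambda\ge0$ runs over the eigenvalues of $R$. For $t\ge T$ every such $\lambda$ is at least $C$. This gives the bounds on $H$ and $\Delta$. Finally, for $t\ge T$,
$$
\hat g-f_0Fg_0=\alpha FR\,\gls=H\gls,
$$
and multiplication by $\adj(H)$ gives $\caly=\Delta\gls$.
\end{proof}

\end{document}
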